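# Monotone Decompositions of Aggregative Games and Optimization Problems over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of agents whose costs depend on their own decisions and on an $l$-dimensional aggregate, and who either cooperate or compete. Operator splitting applies directly when every agent holds a monotone operator, but local estimates of the aggregate usually destroy monotonicity. We show that other auxiliary variables restore it, and we determine how many are needed. Every strongly monotone Lipschitz problem is exactly an interconnection of local maximally monotone operators. In the cooperative case these come from jointly convex local costs. For average aggregates and condition number $\kappa$, $\kappa^{O(l)}$ variables per link suffice, whatever the number of agents and the dimension of their decisions. The Douglas–Rachford method then converges for every step size and initialization. We also prove that $\kappa^{\Omega(l)}$ variables can be necessary. For merely convex problems with $N$ agents, $\Omega(N)$ variables may have to cross a cut, even when $l=3$.

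## I. Introduction

In congestion control, demand management and oligopoly, each agent is affected by the others only through an aggregate of their decisions. A common way to solve such problems over a network is to introduce auxiliary variables, give each agent a monotone operator, and apply a splitting method. Convergence then needs neither tuned gains nor a conserved quantity.

Huang and Hu [1] carry out this program for cooperative problems by primal decomposition. They assume that each local cost is jointly convex in the local decision and the aggregate, and they leave two directions open: removing this assumption, and treating games. Both meet the same obstacle. Monotonicity of the whole problem does not pass to the operator extended by local estimates. For games, that operator is monotone only when the agents' partial gradients are decoupled [1]–[3]. The methods in [4]–[6] work around this by adding a consensus term and tuning it until monotonicity holds relative to the consensus subspace. The operator itself remains non-monotone.

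The cooperative question is older. Griewank and Toint [7] asked when a convex sum of nonconvex element functions can be rewritten with convex elements. They characterized the structures for which shifting quadratic terms achieves this locally. We know of no earlier global result for nonlinear problems in which the number of shared variables is independent of the private dimensions.

In this paper we allow arbitrary auxiliary variables and arbitrary local monotone operators. Our contributions are the following.

a) Under strong monotonicity and Lipschitz continuity alone, an exact decomposition exists on every connected graph. Its link dimension depends only on $\kappa$ and $l$ (Theorem 1). This extends the Douglas–Rachford (DR) approach of [1] to games and to local costs that are not jointly convex (Theorem 2).

b) For average aggregates, the worst-case link dimension is $\kappa^{\Theta(l)}$ (Theorems 1 and 3).

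c) For merely convex problems, no decomposition scales: up to a constant factor, nothing improves on copying the whole decision profile (Theorem 4).

Several ideas are borrowed. Passing between lifts and matrix factorizations follows [8], [9], and our transfers play the role of Willems' neutral supply rates [10]. Lemma 2 adapts the multiscale construction of Assouad [11], [12]. Relative-error pseudo-Euclidean representations of finite metrics are studied in [13]. We also use the small duality gap of large separable problems [14], the counting of sign patterns [15], [16], and the Gromov–Milman use of concentration to find nearly monochromatic configurations [17].

*Basic Notations:* Norms are Euclidean, and CCP means closed, convex and proper. $\mathrm N_{\mathcal S}$ is the normal cone operator of $\mathcal S$. Given two arguments $x,x'$, we write $\Delta\varphi=\varphi(x)-\varphi(x')$. A *kernel* is a real function of two arguments. Its *rank* is the least $d$ for which $K(x,x')=\langle\Phi(x),\Psi(x')\rangle$ with arbitrary $\mathbb R^d$-valued maps $\Phi,\Psi$. Rank is subadditive under sums and submultiplicative under pointwise products. The letters $C,c$ and the $O(\cdot)$ notation refer to positive absolute constants, which may change from line to line.

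## II. Problem Formulation and Preliminaries

### A. Aggregative Problems

Agent $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\mathbb R^{n_i}$. Set $n=\sum_i n_i$ and
$$\sigma(x)=\frac1N\sum_iA_ix_i\in\mathbb R^l,\qquad \|A_i\|\le1,\qquad E_ix=(x_i,\sigma(x)).$$
The cost of agent $i$ is $J_i(E_ix)+f_i(x_i)$. The private CCP term $f_i$ includes its local constraints. The agents share the constraint $\sigma(x)\le\bar\sigma$. We study operators
$$F(x)=\sum_iE_i^\top G_i(E_ix),\tag{1}$$
where $G_i$ maps $\mathbb R^{n_i+l}$ to itself. There are two main cases.

- In the *cooperative* case, $G_i=\nabla J_i$, and $F$ is the gradient of $J(x)=\sum_iJ_i(E_ix)$.
- In a *game*, $G_i=(\nabla_{x_i}J_i+\frac1NA_i^\top\nabla_\sigma J_i,\,0)$, and $F$ is the pseudogradient.

Minimizers and variational equilibria, respectively, are described by the KKT system
$$0\in F_i(x)+\partial f_i(x_i)+A_i^\top\lambda\quad(i\in\mathcal N),\qquad 0\le\lambda\perp\bar\sigma-\sigma(x)\ge0.\tag{2}$$

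**Assumption 1 (Conditioning).** Each $G_i$ is $L$-Lipschitz, $F$ is $\mu$-strongly monotone, and $\kappa\ge\max\{2,L/\mu\}$.

**Assumption 2 (Connectivity).** The communication graph $\mathcal G=(\mathcal N,\mathcal E)$ is undirected and connected. Its oriented incidence matrix is $B$.

Let $h\ge1$ be the least number of matrices $A_i$ whose ranges together span the range of $\sigma$. Always $h\le l$. If some $A_i$ has full row rank, as for an average aggregate, then $h=1$.

### B. Monotone Decompositions

**Definition 1.** A *monotone decomposition* of $F:\mathbb R^n\rightrightarrows\mathbb R^n$ with link dimensions $(d_e)_{e\in\mathcal E}$ is a family of maximally monotone operators $T_i$ on $\mathbb R^{n_i}\times\prod_{e\ni i}\mathbb R^{d_e}$ with the following property. One has $u\in F(x)$ if and only if there are $w_e,\eta_e\in\mathbb R^{d_e}$ such that
$$\big(u_i,(B_{ie}\eta_e)_{e\ni i}\big)\in T_i\big(x_i,(w_e)_{e\ni i}\big)\qquad(i\in\mathcal N).\tag{3}$$
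The decomposition is *convex* if $T_i=\partial\tilde J_i$ for CCP functions $\tilde J_i$.

Thus the endpoints of $e$ agree on $w_e$, with multiplier $\eta_e$. Requiring (3) for all $u$ says that one reformulation serves all private linear costs. For maximally monotone $F$, copying all of $x$ onto each link gives a decomposition with $d_e=n$.

We use these standard facts.

- A monotone operator has a maximally monotone extension. A continuous monotone map on $\mathbb R^n$ is maximal [18, Ch. 12].
- The domain of a maximally monotone operator is nearly convex. The sum of two such operators is maximal if the relative interiors of their domains meet [18, Ch. 12].
- If $\mathcal A,\mathcal B$ are maximally monotone and $\mathcal A+\mathcal B$ has a zero, the DR iteration converges to a zero for every step size and starting point. Summable errors in the resolvents are allowed [19].

## III. Monotone Decomposition over Networks

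### A. Existence of Decompositions

Define the local gap $g_i(\xi,\xi')$ by one of the formulas
$$\langle G_i(\xi)-G_i(\xi'),\xi-\xi'\rangle,\tag{4a}$$
$$2\big[J_i(\xi)-J_i(\xi')-\langle\nabla J_i(\xi'),\xi-\xi'\rangle\big],\tag{4b}$$
the second being used only in the cooperative case. Put $\hat g_i(x,x')=g_i(E_ix,E_ix')$. The sum of these gaps is nonnegative, although single gaps may be negative. We therefore move surplus between agents.

A *transfer system of rank $d$* is a family of kernels $K_i$ on $\mathbb R^n$ such that $K_i(x,x)=0$, $\sum_iK_i=0$, and $\sum_{i\in S}K_i$ has rank at most $d$ for every $S\subseteq\mathcal N$.

**Lemma 1.** Let $F$ in (1) be continuous and let Assumption 2 hold. Suppose a transfer system of rank $d$ satisfies $\hat g_i+K_i\ge0$ for all $i$. Then $F$ has a monotone decomposition with $d_e\le d+4l+2$. For the gap (4b), it can be taken convex, with
$$J(x)=\min_w\sum_i\tilde J_i\big(x_i,(w_e)_{e\ni i}\big).\tag{5}$$

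*Proof:* See Appendix A. ∎

Jointly convex costs, as in [1], are the case $K_i=0$. In general, the transfers must be accurate at all positions and all scales simultaneously. The next lemma shows that bounded rank is enough. Write $\|k\|_a=\sup_{p\ne q}|k(p,q)|/|p-q|^a$.

**Lemma 2.** Let $m\ge1$ and $0<\epsilon\le\frac12$. For $z\ne z'$ in $\mathbb R^m$ there are finitely supported probability measures $\pi_{z,z'}$, carried by pairs $(p,q)$ with $|p-z|+|q-z'|\le\epsilon|z-z'|$, for which the following holds. For each $a\in\{1,2\}$ there is a linear map $\mathcal L_a$ on the kernels with $\|k\|_a<\infty$ such that $\mathcal L_ak$ vanishes on the diagonal, has rank at most $\epsilon^{-Cm}$, and satisfies
$$\Big|\mathcal L_ak(z,z')-\int k\,d\pi_{z,z'}\Big|\le\epsilon\|k\|_a|z-z'|^a.$$

*Proof:* See Appendix B. ∎

**Theorem 1.** Under Assumptions 1 and 2, $F$ has a monotone decomposition with
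$$d_e\le(h\kappa)^{Cl}\qquad(e\in\mathcal E).$$
In the cooperative case, it can be taken convex and satisfies (5).

*Proof:* See Appendix C. ∎

The bound does not involve $N$, the $n_i$ or the graph. No bounded domain or higher smoothness is assumed. The operators $T_i$ are designed from the coupling maps $G_1,\dots,G_N$, but they do not depend on the private terms $f_i$ or on $\bar\sigma$.

### B. The Resulting Distributed Algorithm

Agent $i$ stores $\psi_i=(x_i,(w_{ie},y_{ie})_{e\ni i})$, where $y_{ie}\in\mathbb R^l$. In the manner of [1], the shared constraint is localized as
$$\mathcal Q_i=\Big\{\psi_i: A_ix_i+\sum_{e\ni i}B_{ie}y_{ie}\le\bar\sigma\Big\}.$$
Let $\mathcal A_i=T_i+\partial f_i+\mathrm N_{\mathcal Q_i}$, each term acting on its own variables. Let $\mathcal S$ be the subspace on which the two copies of every edge variable agree.

**Algorithm 1.** Choose $\tau>0$ and $\tilde\psi^{(0)}$. At iteration $k$:

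1. Each agent computes $\psi_i^{(k+1)}=(I+\tau\mathcal A_i)^{-1}\tilde\psi_i^{(k)}$.
2. The agents form $\bar\psi^{(k+1)}=\operatorname{proj}_{\mathcal S}(2\psi^{(k+1)}-\tilde\psi^{(k)})$ by averaging across each edge.
3. Each agent sets $\tilde\psi_i^{(k+1)}=\tilde\psi_i^{(k)}+\bar\psi_i^{(k+1)}-\psi_i^{(k+1)}$.

**Theorem 2.** Let Assumption 2 hold, let $(T_i)$ be a monotone decomposition of an everywhere defined map $F$, and suppose (2) has a solution. For every $\tau>0$ and every $\tilde\psi^{(0)}$, the decisions $x^{(k)}$ converge to a solution of (2). This remains true with summable errors in steps 1 and 2.

*Proof:* The domain of $T_i$ is nearly convex and projects onto $\mathbb R^{n_i}$, so its relative interior does too. Also, every $x_i$ can be completed to an interior point of $\mathcal Q_i$. Hence the relative interiors of the three domains meet, and $\mathcal A_i$ is maximal.

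Consider a zero of $\prod_i\mathcal A_i+\mathrm N_{\mathcal S}$. Its $w$-rows give (3), so the $x_i$-component selected from $T_i$ is $F_i(x)$. Its $y$-rows make the multipliers of the $\mathcal Q_i$ equal across edges, hence equal to a common $\lambda$. Summing the local constraints and complementarity conditions gives (2).

Conversely, a solution of (2) extends to a zero. Take $w,\eta$ from (3), and use connectivity to solve $A_ix_i+\sum_eB_{ie}y_e=\sigma(x)$. Algorithm 1 is the DR iteration for this sum, so it converges. ∎

Under Assumption 1, each iteration needs one exchange of at most $(h\kappa)^{Cl}+l$ numbers per link. The memory of an agent grows linearly with its degree.

### C. Lower Bounds on the Link Dimension

Fix a decomposition and a set $S\subseteq\mathcal N$. Let $d$ be the sum of the $d_e$ over the edges leaving $S$. For every point $(x,u)$ of the graph of $F$, choose link variables in (3). Stack those on the cut, with their incidence signs, into $w,\eta\in\mathbb R^d$. Summing the monotonicity inequalities over $S$, and separately over its complement, gives
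$$0\le\langle\Delta u_S,\Delta x_S\rangle+\langle\Delta w,\Delta\eta\rangle\le\langle\Delta u,\Delta x\rangle.\tag{6}$$
The kernel $\langle\Delta w,\Delta\eta\rangle$ has rank at most $2d+2$, even after adding a function of either argument alone. Both lower bounds follow from (6).

**Theorem 3.** There are absolute constants $c,\kappa_0>0$ such that the following holds for all $l\ge3$ and $\kappa\ge\kappa_0$. Some two-agent operator $F$, with $h=1$, has link dimension at least $\kappa^{cl}$ in every monotone decomposition. This $F$ is both the gradient of a cooperative problem and the pseudogradient of a game, and both satisfy Assumption 1.

*Proof:* See Appendix D. ∎

**Theorem 4.** Let $N$ be even and $|S|=N/2$. There are closed extended-real-valued costs $J_i$, with $l=3$ and $n_i=4$, whose total $J$ is CCP and has the following property. On any graph, every monotone decomposition of $\partial J$ has at least $N/4-1$ variables on the edges leaving $S$.

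*Proof:* See Appendix E. ∎

So joint convexity in [1] cannot simply be replaced by convexity of the total cost. Theorems 3 and 4 concern reformulations in the sense of Definition 1, not arbitrary algorithms.

## IV. Commodity Distribution Game

For affine problems the decomposition can be small and explicit. Suppose the branches in [1, Sec. IV] compete. With the unnormalized aggregate $s=\sum_jA_jx_j$, their pseudogradient has the form
$$F_i(x)=D_ix_i+C_is+b_i.$$
In the notation of [1], $D_i=Q_i+A_i^\top\Sigma A_i\succ0$ and $C_i=A_i^\top(\Sigma+2\alpha_iI)$. Each $A_i$ has full row rank when the transport network is connected. We assume only that $F$ is monotone. Define
$$\Lambda=-\Big(\sum_jA_jD_j^{-1}A_j^\top\Big)^{-1}\Big(2I+\sum_jA_jD_j^{-1}C_j\Big),$$
$$Y_i=\tfrac14(C_i+A_i^\top\Lambda)^\top D_i^{-1}(C_i+A_i^\top\Lambda),\qquad Y_0=-\Lambda^\top-\sum_{j\in\mathcal N}Y_j,$$
$$T_i(x_i,s)=\big(D_ix_i+C_is+b_i,\ \ \Lambda^\top A_ix_i+(Y_i+Y_0/N)s\big).$$

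The second components sum to $\Lambda^\top(\sum_iA_ix_i-s)$. Put $\hat x_i=-\frac12D_i^{-1}(C_i+A_i^\top\Lambda)s$, so that $\sum_iA_i\hat x_i=s$. The quadratic form of the linear part of $T_i$ is
$$(x_i-\hat x_i)^\top D_i(x_i-\hat x_i)+s^\top Y_0s/N.$$
At $x=\hat x$, these forms sum both to $s^\top Y_0s$ and to the quadratic form of $F$. Hence $s^\top Y_0s\ge0$, and every $T_i$ is monotone.

Let each agent constrain all its link variables to equal its copy of $s$. The relation (3) is then monotone and contains the graph of $F$, so it equals that graph. This is a decomposition with $d_e=l$, computed from three network sums. It is a Schur complement construction of the kind used in [7].

## V. Conclusions and Future Directions

For well-conditioned aggregative problems, local monotonicity can always be restored, at a cost independent of the size of the network. For average aggregates with $l\ge3$ and large $\kappa$, the worst-case cost is $\kappa^{\Theta(l)}$ variables per link. For merely convex problems it can grow linearly with $N$.

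Theorem 1 is an existence result. We do not give a distributed construction of the $T_i$ for nonlinear problems, or a bound on the cost of their resolvents. It also remains to find the constant in the exponent, to decide whether the factor $h$ is needed, and to obtain lower bounds for $l\le2$.

## Appendix

### A. Proof of Lemma 1

Write $G_i(E_ix)=(U_i,H_i)$ and $\bar H=\frac1N\sum_jH_j$, so that $F_i=U_i+A_i^\top\bar H$. For (4a),
$$\hat g_i=\langle\Delta F_i,\Delta x_i\rangle+R_i,\qquad R_i=\langle\Delta H_i,\Delta\sigma\rangle-\langle\Delta\bar H,A_i\Delta x_i\rangle.$$
For (4b),
$$\tfrac12\hat g_i=J_i(E_ix)-J_i(E_ix')-\langle F_i(x'),\Delta x_i\rangle+R_i,$$
where now $R_i=\langle\bar H(x'),A_i\Delta x_i\rangle-\langle H_i(x'),\Delta\sigma\rangle$. In both cases $(R_i)$ is a transfer system of rank $4l+2$. Put $K_i'=K_i+R_i$ in the first case and $K_i'=K_i/2+R_i$ in the second.

Choose a spanning tree, and give all other edges dimension zero. For a tree edge $e$, let $K_e$ be the sum of the $K_j'$ on the side of the endpoint $i$ with $B_{ie}=1$. Then $K_i'=\sum_eB_{ie}K_e$. Factor
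$$K_e(x,x')=-\langle w_e(x),\eta_e(x')\rangle$$
in dimension $d+4l+2$. Note that $\langle w_e(x),\eta_e(x)\rangle=0$.

For (4a), we have $K_e(x,x')+K_e(x',x)=\langle\Delta w_e,\Delta\eta_e\rangle$. Symmetrizing the hypothesis shows that the pairs
$$\big((x_i,(w_e(x))_{e\ni i}),\ (F_i(x),(\tfrac12B_{ie}\eta_e(x))_{e\ni i})\big),\qquad x\in\mathbb R^n,$$
form a monotone set. Let $T_i$ be a maximal extension.

For (4b), set
$$\tilde J_i(v,w)=\sup_{x'}\Big\{J_i(E_ix')+\langle F_i(x'),v-x_i'\rangle+\sum_{e\ni i}B_{ie}\langle\eta_e(x'),w_e\rangle\Big\}.$$
At $(v,w)=(x_i,w(x))$, the hypothesis bounds each term by $J_i(E_ix)$, with equality for $x'=x$. So $\tilde J_i$ is CCP and has the subgradient $(F_i(x),(B_{ie}\eta_e(x))_{e\ni i})$ there. Taking $x'=x$ in every supremum gives $\sum_i\tilde J_i\ge J(x)$ for all $w$. This proves (5). Let $T_i=\partial\tilde J_i$.

In both cases, the relation between $x$ and $u$ defined by (3) is monotone, since the link terms cancel on summation. It contains the graph of the continuous map $F$. By maximality, it equals that graph. ∎

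### B. Proof of Lemma 2

It suffices to treat small $\epsilon$ and obtain $C\epsilon$ in place of $\epsilon$. We state estimates for $\|k\|_a\le1$, and write $\rho=|z-z'|>0$.

*Step 1: Discretization.* For $j\in\mathbb Z$, let $r_j=2^j$ and let $\mathcal P_j$ be a maximal $\epsilon r_j$-separated subset of $\mathbb R^m$. Normalize the functions $(2-|z-p|/(\epsilon r_j))_+$, $p\in\mathcal P_j$, to a partition of unity $(\chi_{jp})$. At most $5^m$ of them are nonzero at any point, and their sum before normalization is at least 1. Hence
$$\sum_p|\Delta\chi_{jp}|\le C^m\rho/(\epsilon r_j).$$
Let $\vartheta(t)=(1-|\log_2t|)_+$, with $\vartheta(0)=0$. Then $\sum_j\vartheta(\rho/r_j)=1$. Define
$$k_j(z,z')=\sum_{p,q\in\mathcal P_j}\vartheta(|p-q|/r_j)\,\chi_{jp}(z)\chi_{jq}(z')\,k(p,q).$$
Only scales $\rho/3<r_j<3\rho$ contribute, and the contributing pairs lie within $C\epsilon\rho$ of $(z,z')$. The weights in $\sum_jk_j$ total $1+O(\epsilon)$. Normalizing them defines $\pi_{z,z'}$, and
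$$\Big|\sum_jk_j-\int k\,d\pi_{z,z'}\Big|\le C\epsilon\rho^a.$$

*Step 2: Merging positions.* Color $\mathcal P_j$ greedily with $n_c\le(3/\epsilon^2)^m$ colors so that points of equal color are more than $r_j/\epsilon$ apart. For each color class $b$, put
$$\alpha_{jb}=r_j^{-a}\sum_p\sum_{q\in b}\vartheta(|p-q|/r_j)k(p,q)\chi_{jp},\qquad\beta_{jb}=\sum_{q\in b}\chi_{jq}.$$
For each $p$, at most one $q\in b$ contributes, so $|\alpha_{jb}|\le4$. The kernel
$$\tilde k_j(z,z')=r_j^a\sum_b\alpha_{jb}(z)\beta_{jb}(z')$$
is therefore bounded by $4r_j^a$. It equals $k_j$ when $\rho\le r_j/(2\epsilon)$, because any additional term involves two distinct points of one class. For larger $\rho$ we have $k_j=0$. Thus $\sum_j|\tilde k_j-k_j|\le C\epsilon\rho^a$.

*Step 3: Products of increments.* The support of $\beta_{jb}$ lies within $r_j/8$ of the class $b$. The support of $\alpha_{jb}$ is at distance at least $r_j/4$ from that class. Choose an $8/r_j$-Lipschitz function $\gamma_{jb}$, independent of $k$ and with values in $[0,1]$, that is 0 on the first region and 1 on the second. Dropping indices, disjointness of supports gives
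$$-\Delta\alpha\,\Delta\beta=\alpha(z)\beta(z')+\alpha(z')\beta(z).$$
Here $\Delta\gamma=1$ when the first term is nonzero, and $\Delta\gamma=-1$ when the second is. Hence
$$\alpha(z)\beta(z')=-\tfrac12\Delta\alpha\,\Delta\beta\,\big(\Delta\gamma+(\Delta\gamma)^2\big).$$
So $\sum_j\tilde k_j$ is $-\frac12$ times a sum of $2n_c$ expressions
$$\sum_j\prod_{s=1}^tD_{js},\qquad D_{js}=r_j^{a/t}\Delta\varphi_{js},\qquad t\in\{3,4\}.\tag{7}$$
The first factor is linear in $k$, and the others do not depend on $k$. Moreover $|\Delta\varphi_{js}|\le\Lambda\min\{1,\rho/r_j\}$ with $\Lambda=C^m/\epsilon$. Since $\frac14\le a/t\le\frac23$,
$$|D_{js}|\le\Lambda\rho^{a/t}2^{-|j-j_0|/4},\qquad j_0=\log_2\rho.$$

*Step 4: Merging scales.* Within each residue class of $j$ modulo an integer $Q$, replace $\sum_j\prod_s$ in (7) by $\prod_s\sum_j$. Each inner sum converges absolutely. It is the increment of the function $\sum_jr_j^{a/t}(\varphi_{js}(\cdot)-\varphi_{js}(0))$, so each product has rank at most 16.

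The added terms have indices $j_1,\dots,j_t$ that are congruent and not all equal. Thus $\sum_s|j_s-j_0|\ge Q$, and the added terms total at most $C\Lambda^42^{-Q/8}\rho^a$ in absolute value. Take $Q=O(m\log(1/\epsilon))$ so that the error over all $2n_c$ expressions is at most $\epsilon\rho^a$.

The result is $\mathcal L_ak$. It is linear in $k$, vanishes on the diagonal, and has rank at most $32n_cQ\le\epsilon^{-Cm}$. ∎

### C. Proof of Theorem 1

Rescale so that $L=1$, and take $\mu=1/\kappa$. Both gaps in (4) satisfy
$$|g_i(\xi,\xi')|\le|\xi-\xi'|^2,\qquad\sum_i\hat g_i(x,x')\ge\mu|\Delta x|^2,\tag{8}$$
$$|g_i(\xi+e,\xi'+e')-g_i(\xi,\xi')|\le4\varrho(|\xi-\xi'|+\varrho)\quad\text{if }|e|+|e'|\le\varrho.\tag{9}$$
For (4b), these follow by writing the gap as an integral of gradient differences along the segment.

We construct transfer systems with $\hat g_i+K_i\ge0$ in two ways. The first has rank $(N\kappa)^{Cl}$ and works for all $N$. The second has rank $\kappa^{Cl}$ and works for $N\ge C_0h\kappa^6$, where $C_0$ is an absolute constant. Together with Lemma 1, they prove the theorem.

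**1) Any number of agents.** For $0\le k\le N$, let
$$s_k(x)=\frac1N\sum_{i\le k}A_ix_i,\qquad z_k=(\sigma,s_k).$$
For a pair $X=(x,x')$, write $Z_k(X)=(z_k(x),z_k(x'))$. With $\nu=c/(N\kappa)$, set
$$e_k(X)=\hat g_k(X)-\nu\big(|\Delta z_{k-1}|^2+|\Delta z_k|^2\big).$$
Given any pairs $X^1,\dots,X^N$, let $m_k=|Z_k(X^k)-Z_k(X^{k+1})|$. We claim that, for $M=CN^3\kappa$,
$$\sum_ke_k(X^k)+\frac M2\sum_{k<N}m_k^2\ge0.\tag{10}$$

To see this, let $\bar X=(\bar x,\bar x')$ take its $k$th blocks from $X^k$, and put $\bar m=\sum_km_k$. By induction on $k$, the values $s_{k-1}(x^k)$ and $s_k(x^k)$ are within $\bar m$ of the corresponding values at $\bar x$. Since $s_N=\sigma$, every $\sigma(x^k)$ is within $2\bar m$ of $\sigma(\bar x)$. The same holds for the primed points. By (9),
$$e_k(X^k)\ge\hat g_k(\bar X)-C\bar m(|\Delta\bar x|+\bar m)-C\nu(|\Delta\bar x|^2+\bar m^2).$$
Summing and using (8) and Young's inequality gives $\sum_ke_k(X^k)\ge-CN^2\kappa\bar m^2$. This proves (10).

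For $1\le k<N$ and $p,q$ in the range of $z_k$, define
$$V_k(p,q)=\inf_{X^1,\dots,X^k}\Big\{\sum_{j\le k}e_j(X^j)+M\sum_{j<k}m_j^2+M|Z_k(X^k)-(p,q)|^2\Big\}.$$
Pick $x$ with $z_k(x)=p$. Taking all pairs equal to $(x,x)$ gives $V_k\le M|p-q|^2$. Appending copies of $(x,x)$ to an arbitrary sequence and using (10) gives $V_k\ge-M|p-q|^2$.

The function $V_k-M|\cdot-(p,q)|^2$ is concave. On the ball of radius $r=|p-q|$ about $(p,q)$, it is bounded in absolute value by $CMr^2$. Hence $V_k$ is $CMr$-Lipschitz on the ball of radius $r/2$. Lemma 2 with $\epsilon=c\nu/M$ now gives kernels $\tilde V_k$ of rank $(N\kappa)^{Cl}$ with
$$|\tilde V_k(p,q)-V_k(p,q)|\le\nu|p-q|^2.$$

Set $V_0=V_N=\tilde V_0=\tilde V_N=0$. For every $X$ and $1\le k\le N$,
$$V_k(Z_k(X))\le V_{k-1}(Z_{k-1}(X))+e_k(X).$$
This follows by appending $X$ to a sequence when $k<N$, and from (10) when $k=N$. Therefore $K_k=\tilde V_{k-1}\circ Z_{k-1}-\tilde V_k\circ Z_k$ satisfies $\hat g_k+K_k\ge0$. These kernels sum to zero, and every partial sum has rank $(N\kappa)^{Cl}$.

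**2) Many agents.** Let $N\ge C_0h\kappa^6$. We first show that
$$\hat g_i(x,x')\ge\frac\mu2|\Delta x_i|^2-C_1\kappa|\Delta\sigma|^2\tag{11}$$
for an absolute constant $C_1$. Obtain $x''$ from $x$ by replacing $x_i$ with $x_i'$, and put $b=|\Delta x_i|$. For $j\ne i$, (8) gives $|\hat g_j(x,x'')|\le b^2/N^2$. Thus $\hat g_i(x,x'')\ge(\mu-1/N)b^2$. Now apply (9) with $\varrho=|\Delta\sigma|+b/N$, followed by Young's inequality.

Let $Y$ be the range of $\sigma$. If $Y=\{0\}$, take $K_i=0$. Otherwise, let $\mathcal H$ be a set of $h$ agents whose matrices span $Y$. Fix $p\ne q$ in $Y$, put $r=|p-q|$, and define
$$\varphi_i(v)=\begin{cases}\inf_{x_i}\ g_i\big((x_i,p),(x_i-v,q)\big),&i\notin\mathcal H,\\[2pt] \frac\mu2|v|^2-C_1\kappa r^2,&i\in\mathcal H.\end{cases}$$
For $i\notin\mathcal H$, the agents in $\mathcal H$ can produce any prescribed aggregate, so (11) applies to every term of the infimum. By (8), (9) and (11), each $\varphi_i$ is continuous and
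$$\frac\mu2|v|^2-C_1\kappa r^2\le\varphi_i(v)\le|v|^2+r^2.$$

For $v=(v_i)$, let $\delta(v)=|\sigma(v)-(p-q)|$. With $M=40\kappa$, we have
$$\sum_i\varphi_i(v_i)+MN\delta(v)^2\ge\frac\mu4Nr^2-\sum_{i\in\mathcal H}\big(|v_i|^2+C\kappa r^2\big).\tag{12}$$
Indeed, choose nearly optimal $x_i$ for $i\notin\mathcal H$, complete them so that $\sigma(x)=p$, and let $x'=x-v$. Then $|\sigma(x')-q|=\delta$ and $r\le\delta+|v|/\sqrt N$. By (8) and (9),
$$\sum_ig_i\big((x_i,p),(x_i',q)\big)\ge\mu|v|^2-8\delta\sqrt N|v|-8N\delta^2\ge\frac\mu4Nr^2-MN\delta^2.$$
The terms with $i\in\mathcal H$ are at most $|v_i|^2+r^2$, which gives (12).

Next define the concave functions
$$\beta_i(\lambda)=\min_v\big\{\varphi_i(v)+\langle\lambda,A_iv-(p-q)\rangle\big\}.$$
Let $\lambda=\lambda(p,q)$ maximize $\sum_i\beta_i(\lambda)-N|\lambda|^2/(4M)$ over $Y$. We have $\beta_i(\lambda)\le r^2+|\lambda|r$ and $\beta_i(0)\ge-C_1\kappa r^2$, so $|\lambda|\le C\kappa r$. Consequently
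$$\varphi_i(v)+\langle\lambda,A_iv-(p-q)\rangle\ge\frac\mu4|v|^2-C\kappa^3r^2.\tag{13}$$
Thus $|\beta_i(\lambda)|\le C\kappa^3r^2$, and all minimizers have norm at most $C\kappa^2r$.

By Danskin's formula and optimality of $\lambda$, there are independent, finitely supported random minimizers $v_i$ with
$$\mathbb E[\sigma(v)]-(p-q)=\lambda/(2M).$$
Independence gives $\mathbb E\,\delta(v)^2\le|\lambda|^2/(4M^2)+C\kappa^4r^2/N$. Taking expectations in (12),
$$\sum_i\beta_i(\lambda)=\mathbb E\sum_i\varphi_i(v_i)+\frac{N|\lambda|^2}{2M}\ge\frac\mu4Nr^2-Ch\kappa^5r^2\ge\frac\mu8Nr^2.$$

Put $t_i(p,q)=\frac1N\sum_j\beta_j(\lambda)-\beta_i(\lambda)$. Then $\sum_it_i=0$ and $|t_i|\le C\kappa^3r^2$. Adding $t_i$ to the left side of (13) gives an expression that is at least $\mu r^2/8$, and also at least $\frac\mu4|v|^2-C\kappa^3r^2$. A convex combination of these bounds, with weight $c\kappa^{-4}$ on the second, yields
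$$\varphi_i(v)+\langle\lambda,A_iv-(p-q)\rangle+t_i\ge c\kappa^{-5}(|v|^2+r^2).\tag{14}$$

Apply Lemma 2 on $Y$, coordinatewise for $\lambda$. Writing $\sigma=\sigma(x)$ and $\sigma'=\sigma(x')$, set
$$K_i(x,x')=\langle\mathcal L_1\lambda(\sigma,\sigma'),A_i\Delta x_i-\Delta\sigma\rangle+\mathcal L_2t_i(\sigma,\sigma').$$
By linearity, these kernels form a transfer system of rank $(2l+1)\epsilon^{-Cl}$.

If $\sigma=\sigma'$, then $K_i=0$ and (11) gives $\hat g_i\ge0$. Otherwise put $\Omega=|\Delta x_i|^2+|\Delta\sigma|^2$, and take $(p,q)$ in the support of $\pi_{\sigma,\sigma'}$. Use (9) for $i\notin\mathcal H$ and (11) for $i\in\mathcal H$. Then (14) gives
$$\hat g_i+\langle\lambda(p,q),A_i\Delta x_i-\Delta\sigma\rangle+t_i(p,q)\ge(c\kappa^{-5}-C\kappa\epsilon)\Omega.$$
Average this over $\pi_{\sigma,\sigma'}$. By linearity, the error bound of Lemma 2 applies to $\langle\lambda(\cdot,\cdot),e\rangle$ for each fixed vector $e$. Hence
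$$\hat g_i+K_i\ge(c\kappa^{-5}-C\kappa^3\epsilon)\Omega.$$
The choice $\epsilon=c'\kappa^{-8}$, with $c'$ small, completes the proof. ∎

### D. Proof of Theorem 3

We may assume $l=3k$. At most two further aggregate coordinates can be supplied by decoupled variables with quadratic costs, held at zero below. Let $m=3k-1$, let $\alpha>0$ be below a small absolute constant, and put
$$r=\alpha^5,\qquad\gamma=\alpha^{13},\qquad\tau=\alpha^{30}.$$

*Step 1: A sign pattern of high rank.* The sphere $S^{k-1}$ has an $\alpha$-net of size at most $2k(3/\alpha)^{k-1}$. A cap of radius $3\alpha$ in $S^{m-1}$ has measure at most $(C\alpha)^{m-1}$. So the unit sphere of a random $k$-dimensional subspace of $\mathbb R^m$ comes within $\alpha$ of that of a fixed one with probability at most $(C\alpha)^k$.

Greedy choice gives subspaces $Y_a$, $a\in\mathcal I$, with $|\mathcal I|=\lceil\alpha^{-k/2}\rceil$, whose unit spheres are pairwise at least $\alpha$ apart. The projectors $\Pi_a$ onto $Y_a^\perp$ then satisfy
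$$\Pi_a+\Pi_b\succeq\frac{\alpha^2}{16}I\qquad(a\ne b).$$

Let $Z$ be a maximal $r$-separated subset of the unit ball, so $|Z|\ge r^{-m}$. Let $\mathcal F$ consist of the pairs $(a,y)$, where $y$ ranges over an $\alpha^7$-net of the unit ball of $Y_a^\perp$. Then
$$|\mathcal F|\le|\mathcal I|(3\alpha^{-7})^{2k-1}\le|Z|.$$
Let $y(p,a)$ be a net point nearest to $\Pi_ap$.

Warren's theorem [15] bounds the number of strict sign patterns of $M$ quadratic polynomials in $V\le M$ variables by $(8eM/V)^V$. This is less than $2^M$ if $M\ge8V$. Take $\varrho=\lfloor|\mathcal I|/16\rfloor$, $M=|Z||\mathcal I|$ and $V=2\varrho|Z|$. We obtain signs $s_{pa}$ with the following property:

(∗) No $Z\times\mathcal F$ matrix of rank at most $\varrho$ has sign $s_{pa}$ at every entry $(p,(a,y(p,a)))$.

*Step 2: Functions with convex pairwise sums.* Fix a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ that vanishes on $[1/9,\infty)$. Put
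$$\phi_a(z)=\gamma\sum_{p\in Z}s_{pa}\beta(|z-p|^2/r^2),\qquad q_a(z)=\sqrt{1+|\Pi_az|^2}.$$
The bumps have disjoint supports in $\{|z|\le2\}$, and $\|D^j\phi_a\|\le C\gamma r^{-j}$ for $j\le3$. On that ball, $\nabla^2q_a\succeq5^{-3/2}\Pi_a$. Since $\gamma/r^2=\alpha^3$, the function $q_a+\phi_a+q_b-\phi_b$ is convex for $a\ne b$. It is also convex for $a=b$.

For $t>0$, define
$$\Theta_a^\pm(t,z)=t\big[1+q_a(z/t)\pm\phi_a(z/t)\big].$$
These functions are positively homogeneous, $C$-Lipschitz and nondecreasing in $t$. For $\zeta=(t,z)\in\mathbb R^l$, set
$$\theta_a^\pm(\zeta)=\Theta_a^\pm\big(\sqrt{t^2+\tau^2},z\big).$$
Every sum $\theta_a^++\theta_b^-$ is convex. Each $\theta_a^\pm$ is $C$-Lipschitz, and its second and third derivatives are bounded in operator norm by some $\Lambda=\alpha^{-C}$.

Consider the linear forms
$$\lambda_{ay}(t,z)=2t+\frac{2(t+\langle y,z\rangle)}{\sqrt{1+|y|^2}}.$$
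Cauchy–Schwarz gives $\lambda_{ay}\le\theta_a^++\theta_a^-$. Since $q_a$ has a 1-Lipschitz gradient,
$$0\le(\Theta_a^++\Theta_a^--\lambda_{ay})(1,p)\le\alpha^{14}\qquad\text{for }y=y(p,a).\tag{15}$$

*Step 3: Private variables.* Put $m_{pa}^\pm=(5-\Theta_a^\pm(1,p))/8\in[\frac14,\frac12]$. Take independent random signs $\xi_p,\upsilon_a,\varepsilon_{pa}^\pm$. The first two families have mean zero, and $\mathbb E\varepsilon_{pa}^\pm=m_{pa}^\pm$. Let $\Gamma$ be the group of subsets of $Z\times\mathcal I$ under symmetric difference, and set
$$\chi_S^\pm=\prod_{(p,a)\in S}\xi_p\upsilon_a\varepsilon_{pa}^\pm\qquad(S\in\Gamma).$$
View $S$ as a bipartite graph. The expectation $\mathbb E[\xi_p\upsilon_a\chi_S^\pm]$ vanishes unless the odd-degree vertices of $S$ are exactly $p$ and $a$. It equals $m_{pa}^\pm$ for the single edge $(p,a)$. In every other nonzero case $S$ has at least three edges, and the expectation lies in $[0,\frac18]$.

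Let $n_0$ be an integer, to be fixed in Step 6. For $\omega=(S_j)\in\Gamma^{n_0}$, define vectors in a finite-dimensional Euclidean space of random variables by
$$x_{p\omega}^\pm=n_0^{-1/2}(\xi_p\chi_{S_j}^\pm)_j,\qquad u_{a\omega}^\pm=8n_0^{-1/2}(\upsilon_a\chi_{S_j}^\pm)_j.$$
Their norms are 1 and 8. Let $e_{pa}\in\Gamma^{n_0}$ have every coordinate equal to $\{(p,a)\}$, and let $\operatorname{dist}$ be the normalized Hamming distance. Then
$$0\le5-\Theta_a^\pm(1,p)-\langle u_{a\omega'}^\pm,x_{p\omega}^\pm\rangle\le4\operatorname{dist}(\omega,\omega'+e_{pa}).\tag{16}$$

*Step 4: The instance.* Define
$$\Phi^\pm(x,\zeta)=\max_{a,\omega}\{\langle u_{a\omega}^\pm,x\rangle+\theta_a^\pm(\zeta)\}.$$
These functions are $C$-Lipschitz, and $\Phi^\pm+\frac\Lambda2|\cdot|^2$ is convex. Let $\tilde\Phi^\pm$ be their Moreau envelopes with parameter $\nu=c\tau/\Lambda^2$. The envelopes are $C$-Lipschitz, lie within $C\nu$ of $\Phi^\pm$, and have $C/\nu$-Lipschitz gradients. The minimizing shifts have norm at most $C\nu$.

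For $X=(x^+,\zeta^+,x^-,\zeta^-)$ and $\delta=\zeta^+-\zeta^-$, let
$$P=\frac{|\delta|^2}\nu+C_2\Lambda\Big(\sqrt{|\zeta^+|^2/9+|\delta|^2/\nu^2}-1\Big)_+^2,$$
$$J(X)=\tilde\Phi^+(x^+,\zeta^+)+\tilde\Phi^-(x^-,\zeta^-)+P+\tau|X|^2,$$
where $C_2$ is a large absolute constant.

We claim that $J$ is $\tau$-strongly convex. Maximization and partial minimization preserve convexity. So it suffices to prove that, for all $a,b$, the function
$$\theta_a^+(\zeta^++e^+)+\theta_b^-(\zeta^-+e^-)+\frac{|e^+|^2+|e^-|^2}{2\nu}+P+\frac\tau2|\zeta^+|^2$$
is jointly convex on $\{|e^\pm|\le C\nu\}$. It is $C^{1,1}$, so we check its Hessian almost everywhere. For a direction, write $v=|\dot\zeta^+|$ and $\varsigma^2=|\dot\delta|^2+|\dot e^+|^2+|\dot e^-|^2$. The quadratic terms contribute at least $\tau v^2+\varsigma^2/\nu$, and the second term of $P$ is convex.

- If $|\delta|\le2\nu$, compare both $\theta$-Hessians with their values at $\zeta^+$. Their total contribution is at least $-C\Lambda(\nu v^2+v\varsigma+\varsigma^2)$, which is absorbed by the choice of $\nu$.
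- If $|\delta|>2\nu$, their contribution is at least $-C\Lambda(v^2+\varsigma^2)$. Here the second term of $P$ contributes at least $C_2\Lambda v^2/9$, which absorbs the remaining loss.

This proves the claim. Give the decision $(x^\pm,\zeta^\pm)$ to agent $\pm$, and let $\sigma=(\zeta^++\zeta^-)/2$. Each agent can evaluate $P$ from its own decision and $\sigma$. Assign each agent its own envelope and its own part of $\tau|X|^2$. Adding $P/2$ to both costs gives a cooperative problem, and adding $P$ gives a game. In both cases $F=\nabla J$, $h=1$, and $L/\mu\le\alpha^{-C}$, independently of $n_0$.

*Step 5: A matrix of low rank.* Define the row points
$$X_{p\omega}=\big(x_{p\omega}^+,(1,p),x_{p\omega}^-,(1,p)\big).$$
The penalty $P$ vanishes at $X_{p\omega}$ and at $2X_{p\omega}$. By (16) and homogeneity, $J(sX_{p\omega})=10s+O(\tau)$ for $s=1,2$. Therefore
$$|\nabla J(X_{p\omega})|\le C,\qquad\langle\nabla J(X_{p\omega}),X_{p\omega}\rangle\le10+C\tau.$$

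For a column index $(a,y,\omega')$, consider the linear form
$$\ell(X)=\langle u_{a\omega'}^+,x^+\rangle+\langle u_{a\omega'}^-,x^-\rangle+\lambda_{ay}(\zeta^+).$$
Since $|\delta|^2/\nu-C|\delta|\ge-C'\nu$, we have $J\ge\ell-C\nu$. Also $J(0)\le C\tau$. The column point $X'$ is the minimizer of $J-\ell+\frac12|\cdot|^2$. It satisfies $|X'|\le C\sqrt\tau$ and $\nabla J(X')=\ell-X'$.

For a row point $X$ and a column point $X'$, it follows that
$$\langle\Delta\nabla J,\Delta X\rangle\le10-\ell(X)+C\sqrt\tau\le C.$$
Call the entry *tight* if $y=y(p,a)$ and $\operatorname{dist}(\omega,\omega'+e_{pa})\le\alpha^{14}$. By (15) and (16), the gap $\langle\Delta\nabla J,\Delta X\rangle$ is at most $C\alpha^{14}$ on tight entries.

Take a decomposition with link dimension $d$, and apply (6) with $S=\{+\}$. The matrix
$$R_0=\langle\nabla_{x^+}J(X),x^+\rangle+\langle\Delta\nabla_{\zeta^+}J,\Delta\zeta^+\rangle+\langle\Delta w,\Delta\eta\rangle$$
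has rank at most $2d+2l+2$, and
$$|R_0-\langle u_{a\omega'}^+,x_{p\omega}^+\rangle|\le\langle\Delta\nabla J,\Delta X\rangle+C\sqrt\tau.$$
Hence $R=5-\frac12\lambda_{ay}(1,p)-R_0$ has rank at most $2d+3l+3$ and entries bounded by $C$. On tight entries, (15) and (16) give $R=\gamma s_{pa}+O(\alpha^{14})$. In particular, $s_{pa}R\ge\gamma/2$ there.

*Step 6: Removing the private variables.* Suppose $2d+3l+3\le\varrho$. The rows of $R$ lie in a bounded subset of a space of dimension at most $\varrho$. Partition them into at most $(C/\gamma)^\varrho$ cells of diameter at most $\gamma/4$ in the maximum norm. Color $\omega$ by the list of cells containing the rows $(p,\omega)$, $p\in Z$. The number of colors is bounded independently of $n_0$. So some color class $\mathcal C$ has density at least a constant $\theta_0(\alpha,l)>0$.

The bounded differences inequality [20] says that a function on $\Gamma^{n_0}$ that is 1-Lipschitz for $\operatorname{dist}$ deviates from its mean by at least $t$ with probability at most $2e^{-2n_0t^2}$. Apply it to $\operatorname{dist}(\cdot,\mathcal C)$. For $n_0$ large in terms of $\alpha$ and $l$ alone, the fraction of points farther than $\alpha^{14}$ from $\mathcal C$ is less than $1/|Z|$. Fix such an $n_0$ in Step 3.

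By a union bound, for each $a$ there is an $\omega_a$ such that every $\omega_a+e_{pa}$, $p\in Z$, is within $\alpha^{14}$ of some $\omega_{pa}\in\mathcal C$. Fix $\omega_0\in\mathcal C$, and restrict $R$ to the rows $(p,\omega_0)$ and columns $(a,y,\omega_a)$. The entry at $(p,(a,y(p,a)))$ is within $\gamma/4$ of the tight entry in row $(p,\omega_{pa})$. It therefore has sign $s_{pa}$, contradicting (∗).

Thus $2d+3l+3>\alpha^{-k/2}/16-1$. Choose $\alpha=\kappa^{-1/C}$ so that Assumption 1 holds. For $\kappa\ge\kappa_0$, this gives $d\ge\kappa^{cl}$. ∎

### E. Proof of Theorem 4

Write $N=2k$. Label the agents in $S$ by $(a,+)$ and the others by $(a,-)$, where $1\le a\le k$. Let
$$R=k^3,\qquad Z=\{1,\dots,R\}^2,\qquad\pi_a(z)=z_2-az_1.$$
There are at most $k(k+1)R$ pairs $(a,y)$ with $y\in\pi_a(Z)$. Consider matrices with rows indexed by $Z$ and columns indexed by these pairs.

Those of rank less than $k$ are polynomially parametrized by at most $(k-1)(R^2+k(k+1)R)<kR^2$ variables. Their $kR^2$ entries at the positions $(p,(a,\pi_a(p)))$ therefore fill a null set. Choose a sufficiently small array outside this set. Interpolate it as $(\phi_a(p))$ by smooth functions with $\|\nabla^2\phi_a\|\le1$.

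Put $\theta_a^\pm(z)=M\pi_a(z)^2-|z|^2\pm\phi_a(z)$ and
$$f(\chi,z)=2|z|^2+\sum_{a,\pm}\big(\chi_a^\pm+\theta_a^\pm(z)\big)_+.$$
This is a maximum of smooth functions, one for each subset of the agents. The function is convex for the empty set and for singletons. For $\{(a,+),(a,-)\}$, its nonlinear part is $2M\pi_a^2$. Every other subset involves two different values of $a$, so its function is convex when $M$ is large. Hence $f$ is convex.

Agent $i=(a,\pm)$ chooses $(\chi_a^\pm,\zeta_i)\in\mathbb R\times\mathbb R^3$, and $\sigma=(t,z)=\frac1N\sum_i\zeta_i$. On the cone $|z|\le2Rt$, its cost is
$$J_i=\big(\chi_a^\pm+t\theta_a^\pm(z/t)\big)_++\frac{2|z|^2}{Nt},$$
extended continuously to $t=0$. Off the cone, the cost is $+\infty$. The total $J$ is the closed perspective of $f$ restricted to this cone. It is CCP and positively homogeneous.

For $p\in Z$, let $X_p$ have $\zeta_i=(1,p)$ and $\chi_a^\pm=-\theta_a^\pm(p)$. This point is interior to the domain, so we may choose $u_p\in\partial J(X_p)$. Homogeneity gives $\langle u_p,X_p\rangle=J(X_p)=2|p|^2$.

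The linear form
$$\ell_{ay}=\chi_a^++\chi_a^-+2M\big(2y\pi_a(z)-y^2t\big)$$
minorizes $J$, so it belongs to $\partial J(0)$. When $y=\pi_a(p)$, direct substitution gives
$$\ell_{ay}(X_p)=2|p|^2,\qquad\langle(\ell_{ay})_S,(X_p)_S\rangle=|p|^2-\phi_a(p).$$
The right side of (6) thus vanishes for the graph points $(X_p,u_p)$ and $(0,\ell_{ay})$. Consequently
$$\phi_a(p)=|p|^2-\langle(u_p)_S,(X_p)_S\rangle-\langle\Delta w,\Delta\eta\rangle.$$
The right side defines a matrix of rank at most $2d+2$. By the choice of the $\phi_a$, we have $2d+2\ge k$, that is, $d\ge N/4-1$. ∎
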